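\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{{\cal R}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\M}{{\cal M}}
\newcommand{\G}{{\cal G}}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]

\begin{document}
\title{The computability assumption in van Lambalgen's theorem:
$K$-triviality and blind randomness for conditional probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a computable probability on pairs of sequences and let $y$ be a random
parameter. The generalized van Lambalgen theorem identifies the section at $y$ of the
Martin-L\"of random set with the random set of the conditional probability
$P(\cdot\vert y)$. It is known to hold when $P(\cdot\vert y)$ is computable from $y$,
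and to fail in general. We prove the following.
(i) For the standard (uniform) notion of randomness and atomless $P(\cdot\vert y)$, the
theorem holds at $y$ if and only if $P(\cdot\vert y)$ is computable from an oracle that
is $K$-trivial over $y$.
(ii) For atomless $P(\cdot\vert y)$, the same condition is necessary and sufficient for
blind and standard conditional randomness to coincide.
(iii) For blind randomness, the theorem holds at almost every $y$ at which
$P(\cdot\vert y)$ is computable from $y$ and a fixed oracle $A$ with
$\liminf_s K^A(s)/K(s)>1/2$.
(iv) The constant $1/2$ is optimal: there are a computable $P$ and an r.e.~oracle of
ratio exactly $1/2$ that give a counterexample at almost every $y$.
\end{abstract}

\section{Introduction}
By van Lambalgen's theorem \cite{vL}, a pair $(x,y)$ of infinite binary sequences is
Martin-L\"of (ML) random for the uniform measure exactly when $y$ is ML-random and $x$
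is ML-random relative to $y$. Its generalization to correlated pairs assumes that the
conditional probability of $x$ given $y$ is computable from $y$. We ask how much of
this assumption is needed.

Let $S$ and $\Omega$ be the sets of finite and infinite binary sequences. We write
$\Delta(s)$ for the cylinder of $s\in S$, and $z^t$ for the prefix of length $t$ of
$z\in\Omega$. Throughout, $P$ is a computable probability on $X\times Y$,
$X=Y=\Omega$, with marginal $P_Y$. The ML-random sets are $\R^P$ and $\R^{P_Y}$, and
$\R^P_y:=\{x\mid (x,y)\in\R^P\}$. Prefix complexity with oracle $B$ is $K^B$, and $y'$
is the Turing jump of $y$.

Let $\mu$ be any probability on $\Omega$. A {\it test relative to} $B$ is a sequence of
open sets $U_n$, uniformly r.e.~in $B$, with $\mu(U_n)\leq 2^{-n}$. Let $\Hc^{\mu,B}$
be the set of sequences that avoid $\cap_nU_n$ for every such test. These are the
{\it blind} (Hippocratic) random sequences relative to $B$ \cite{BGHRS,KH10}. In the
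{\it standard} definition of randomness, the tests also have access to the measure. Say
that $B$ computes $\mu$ if it computes the reals $\mu(\Delta(s))$ uniformly in $s$, and
put
\[
\M^{\mu,y}:=\bigcup\{\Hc^{\mu,B}\mid B\text{ computes }y\text{ and }\mu\}.
\]
This is the definition of Reimann and Slaman \cite{RS}. Day and Miller \cite{DM} showed
that it agrees with the definition by the uniform tests of Levin and G\'acs.

Vovk and V'yugin \cite{VV} generalized van Lambalgen's theorem to uniformly computable
conditional probabilities. Takahashi reduced the assumption to computability at a
single parameter; see \cite{BST} for an exposition.

\begin{theorem}[Takahashi \cite{T08,T11}]\label{th-T}
Let $y\in\R^{P_Y}$. The limits $P(\Delta(s)\vert y):=\lim_tP(\Delta(s)\vert y^t)$ exist
and define a probability $\mu=P(\cdot\vert y)$, and
\begin{equation}\label{chain}
\M^{\mu,y}\subseteq\Hc^{\mu,y}\subseteq\R^P_y.
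\end{equation}
If $y$ computes $\mu$, the three sets are equal.
\end{theorem}

Conditional probabilities need not be computable \cite{AFR}, and Takahashi asked whether
the assumption is necessary. It cannot simply be removed.

\begin{theorem}[Bauwens \cite{B}]
There are a computable $P$ and $y\in\R^{P_Y}$ with
$\Hc^{P(\cdot\vert y),y}\ne\R^P_y$.
\end{theorem}

Another counterexample is given in \cite{T17}. On the other hand, Takahashi \cite{T13}
gave sufficient conditions for $\Hc^{\mu,y}=\R^P_y$ in terms of likelihood ratios and of
convergence rates, and an example where this equality holds although $y$ does not
compute $\mu$. That paper is our starting point.

Our conditions concern only the amount of information in $\mu$. Call an oracle
$D\geq_Ty$ {\it $K$-trivial over} $y$ if $K^y\leq K^D+O(1)$. By the relativized results
of \cite{N}, this is equivalent to $K^y(D^n)\leq K^y(n)+O(1)$, and also to the statement
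that every sequence random relative to $y$ is random relative to $D$.
Theorem~\ref{th-main} says that for atomless $\mu$ the three sets in (\ref{chain})
coincide if and only if such an oracle computes $\mu$. If no such oracle does, then
already the first inclusion is strict. So for standard randomness and atomless $\mu$,
computability is necessary up to $K$-triviality. This contrasts with Bernoulli measures,
for which blind and standard randomness agree whatever the Turing degree of the bias
\cite{KH10}.

The second inclusion in (\ref{chain}) tolerates more information. Put
\[
\delta(A):=\liminf_{|s|\to\infty}K^A(s)/K(s).
\]
The oracles with $\delta(A)=1$ are those that are low for effective dimension, and they
properly include the $K$-trivial ones \cite{LMNTW}. We show that if $\delta(A)>1/2$,
then $\Hc^{\mu,y}=\R^P_y$ for almost every $y$ such that $y\oplus A$ computes $\mu$
(Corollary~\ref{col-half}). This is false for some r.e.~set with $\delta(A)=1/2$
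(Theorem~\ref{th-example}). These two results locate the threshold for $\delta$. They
are not a necessary and sufficient condition for the blind equality at an individual
$P$ and $y$.

We use two standard facts freely \cite{DH}. First, a nonnegative integrable function
that is lower semicomputable relative to $A$ is finite at every point that is random
relative to $A$. Second, if $w\geq0$ is a summable function on finite objects that is
lower semicomputable relative to $A$, then $K^A\leq-\log w+O(1)$ (the coding theorem).
We also need the following two theorems.

\begin{theorem}[Miller \cite{Mi}]\label{th-Miller}
Let $y\in\Omega$ and let $\mu$ be a probability on $\Omega$. Either there is an oracle
of least Turing degree among those that compute $y$ and $\mu$, or the sequences
computable from all these oracles form a Scott set. In the second case one of those
sequences is ML-random relative to $y$.
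\end{theorem}

\begin{theorem}[Hirschfeldt, Nies and Stephan \cite{HNS}, relativized]\label{th-HNS}
Let $y\leq_TD\leq_Ty'$. If some real that is lower semicomputable relative to $y$ is
ML-random relative to $D$, then $D$ is $K$-trivial over $y$.
\end{theorem}

(Such a real together with $y$ computes $y'$, so $D$ is a base for randomness relative
to $y$.)

\section{Results}
We begin with the necessary and sufficient condition.

\begin{theorem}\label{th-main}
Let $P$ be a computable probability on $\Omega^2$, let $y\in\R^{P_Y}$, and suppose that
$\mu=P(\cdot\vert y)$ has no atoms. The following are equivalent.
\begin{enumerate}
\item[(a)] $\M^{\mu,y}=\R^P_y$.
\item[(b)] $\M^{\mu,y}=\Hc^{\mu,y}$.
\item[(c)] Some oracle that is $K$-trivial over $y$ computes $\mu$.
\end{enumerate}
The implications (c)$\Rightarrow$(a)$\Rightarrow$(b) hold also when $\mu$ has atoms.
\end{theorem}

The closest earlier result is that of Kjos-Hanssen \cite{KH07}: an oracle is low for
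randomness if some effectively closed set of positive uniform measure consists of
sequences random relative to it. We borrow the usual construction of a point by
shrinking closed sets (see \cite{BM}), and the idea of Ku\v{c}era and Slaman \cite{KS}
of forcing the measure of an r.e.~open set to grow. The new difficulty is that $y$ knows
$\mu$ only through a martingale, with no bound on its rate of convergence. In particular
the $\mu$-measure of an open set r.e.~in $y$ need not be lower semicomputable relative
to $y$. Lemma~\ref{lem-rounds} supplies a substitute.

Let $z$ denote a variable parameter with distribution $P_Y$, and put
\[
\mu_t(B):=P(B\times\Delta(z^t))/P_Y(z^t).
\]
Prefixes of probability $0$ are ignored. At $z=y$ we have $\mu_t(B)\to\mu(B)$ for clopen
$B$. If $\tau$ is a stopping time and the clopen set $B$ is determined by $z^\tau$, then
\begin{equation}\label{fubini}
E(\mu_\tau(B);\,\tau<\infty)=P\{(x,z)\mid\tau<\infty,\ x\in B\}.
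\end{equation}
The same holds conditionally on the prefix of $z$ seen at an earlier stopping time.

A {\it procedure} is an algorithm that at time $t$ sees only $z^t$ and makes finitely
many steps. At time $t$ it computes the reals it needs to within $2^{-t}$, and a strict
inequality is {\it verified} if these approximations prove it. A verified inequality is
true, and an inequality that holds with a fixed margin for all large $t$ is verified for
all large $t$. If a procedure outputs a clopen set $B$ at time $t$, the {\it price} of
this output is $\mu_t(B)$.

\begin{lemma}\label{lem-cover}
Let $y\in\R^{P_Y}$. If the outputs of a procedure have finite total price at $y$, then
every $x\in\R^P_y$ belongs to only finitely many of them.
\end{lemma}
Proof)
Attach to the $i$th output a rational upper bound of its price, with error at most
$2^{-i}$. Let $M$ be an integer larger than the sum of these bounds at $y$. For every
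$z$, suppress all outputs from the moment at which the sum would exceed $M$. The number
of remaining outputs that contain $x$ is a lower semicomputable function of $(x,z)$. By
(\ref{fubini}) its integral is at most $M$, so it is finite on $\R^P$. Nothing is
suppressed at $y$.
\qed

Suppose that a procedure produces clopen sets
$\emptyset=V_0\subseteq V_1\subseteq\cdots$, the set $V_t$ at time $t$. Put
\[
\gamma_t:=\sum_{u=1}^t\mu_u(V_u\smallsetminus V_{u-1}),\qquad
\gamma:=\lim_t\gamma_t,\qquad \eta_k:=2^{-k}/k\quad(k\geq1).
\]
For each $k$ we divide time into {\it $k$-rounds}. Let $t_0:=0$, and let $t_{j+1}$ be
the first $t>t_j$ at which $\mu_t(V_t\smallsetminus V_{t_j})>\eta_k$ is verified. Round
$j$ {\it begins} if $t_j<\infty$, and is {\it completed} if $t_{j+1}<\infty$.

\begin{lemma}\label{lem-rounds}
At every $y\in\R^{P_Y}$ we have $\gamma<\infty$, and for all sufficiently large $k$, any
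$k$ consecutive completed $k$-rounds increase $\gamma_t$ by at least $2^{-k}/128$.
\end{lemma}
Proof)
By (\ref{fubini}), $E\gamma\leq1$. Since $\gamma$ is lower semicomputable, it is finite
at $y$.

Fix $k$. The sets $V_{t_{j+1}}\smallsetminus V_{t_j}$ are disjoint, so (\ref{fubini})
gives
\begin{equation}\label{number}
\sum_{j\geq0}P_Y(t_j<\infty)\leq1+1/\eta_k .
\end{equation}
Call round $j$ {\it cheap} if it is completed and
$\gamma_{t_{j+1}}-\gamma_{t_j}<\eta_k/64$. Condition on $z^{t_j}$, where $t_j<\infty$,
and let $p$ be the probability that round $j$ is cheap. Consider the event
\[
x\in V_u\smallsetminus V_{u-1}\text{ for some }u>t_j
\text{ with }\gamma_u-\gamma_{t_j}<\eta_k/64 .
\]
By (\ref{fubini}), its probability is the expected sum of $\gamma_u-\gamma_{u-1}$ over
these $u$, which is at most $\eta_k/64$. It contains the event that round $j$ is cheap
and $x\in V_{t_{j+1}}\smallsetminus V_{t_j}$, whose probability is at least $p\eta_k$,
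again by (\ref{fubini}). Hence $p\leq1/64$.

Let $Z_k$ be the set of $z$ such that, for some $j$, at least half of the rounds
$j,\ldots,j+k-1$ are cheap. Sum over $j$ and over the possible sets of cheap rounds.
Successive conditioning and (\ref{number}) give
\[
P_Y(Z_k)\leq(1+k2^k)\,2^k\,64^{-k/2}=(1+k2^k)4^{-k}.
\]
This is summable, and the sets $Z_k$ are open and uniformly r.e. So $y\notin Z_k$ for
large $k$. For such $k$, any $k$ consecutive completed rounds increase $\gamma_t$ by at
least $(k/2)\eta_k/64$.
\qed

\noindent
Proof of Theorem~\ref{th-main})
The implication (a)$\Rightarrow$(b) follows from (\ref{chain}).

(c)$\Rightarrow$(a). Let $D$ be $K$-trivial over $y$ and compute $\mu$, and let
$x\notin\M^{\mu,y}$. Then $x$ fails a test relative to $D$. Splitting each component of
the test into disjoint cylinders, we get a $D$-computable sequence $(s_i)$ such that
$\sum_i\mu(\Delta(s_i))<\infty$ and $x\in\Delta(s_i)$ for infinitely many $i$. With $D$
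compute integers $k_i$ such that
\[
\mu(\Delta(s_i))<2^{-k_i}\leq2\bigl(\mu(\Delta(s_i))+2^{-i}\bigr).
\]
The coding theorem gives $K^D(i,s_i,k_i)\leq k_i+O(1)$, so $K^y(i,s_i,k_i)\leq k_i+c$
for an integer $c$.

Consider the following procedure. For each triple for which it discovers
$K^z(i,s,k)\leq k+c$, it outputs $\Delta(s)$ at the first later time $t$ at which
$\mu_t(\Delta(s))<2^{-k}$ is verified. The total price is at most $2^c$, and at $y$
every triple $(i,s_i,k_i)$ produces an output. By Lemma~\ref{lem-cover},
$x\notin\R^P_y$.

(b)$\Rightarrow$(c). Assume that (c) fails. We construct a point of
$\Hc^{\mu,y}\smallsetminus\M^{\mu,y}$.

{\it Step 1.} There is an oracle $D\geq_Ty$ that is not $K$-trivial over $y$ and is
computable from every oracle that computes $y$ and $\mu$. In the first case of
Theorem~\ref{th-Miller}, take the oracle of least degree. In the second case take
$D=y\oplus v$, where $v$ is the random sequence given there; then $K^D(v^n)=O(\log n)$
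while $K^y(v^n)\geq n-O(1)$.

Since $y'$ computes $y$ and $\mu$, we have $D\leq_Ty'$. By Theorem~\ref{th-HNS}, no real
that is lower semicomputable relative to $y$ is random relative to $D$. A universal test
relative to $D$ therefore gives sets $O_m$ of dyadic intervals
$(a2^{-k},(a+1)2^{-k}]$, uniformly r.e.~in $D$, such that the total length of $O_m$ is
at most $2^{-m}$ and each $O_m$ covers all these reals.

{\it Step 2.} Let $C$ be the complement of an open set $V$ that is r.e.~in $y$. Write
$V=\cup_tV_t$, where $V_t$ is obtained by running the enumeration for $t$ steps with
oracle $z^t$, at $z=y$. If the $k$-round $j$ begins, put $F:=\Omega\smallsetminus
V_{t_j}$ and
\[
L_{k,j}:=\bigl\{x\in F\bigm|\mu\{v\in F\mid v\leq x\}<2\eta_k\bigr\},
\]
where $\leq$ is the lexicographic order. These sets are open, and uniformly r.e.~in any
oracle that computes $y$ and $\mu$. Since $\mu$ has no atoms,
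$\mu(L_{k,j})=\min(2\eta_k,\mu(F))$.

If round $j$ begins and is not completed, then
$\mu(V\smallsetminus V_{t_j})\leq\eta_k$. Otherwise
$\mu(V_u\smallsetminus V_{t_j})>\eta_k$ for some $u$, and the inequality that completes
the round would eventually be verified. Thus
\begin{equation}\label{lastround}
\mu(L_{k,j}\cap C)\geq\eta_k\quad
\text{if round $j$ begins, is not completed, and }\mu(C)\geq2\eta_k.
\end{equation}

For $I=(a2^{-k},(a+1)2^{-k}]$ define an open set $G(C,I)$ as follows. Wait for a time
$t$ at which $\gamma_t>a2^{-k}$ is verified; if there is none, the set is empty. Let $j$
be the $k$-round with $t_j\leq t<t_{j+1}$. Then $G(C,I)$ is the union of $L_{k,i}$ over
those rounds $i\in\{j,\ldots,j+129k\}$ that begin. We have
\begin{equation}\label{sizeG}
\mu(G(C,I))\leq(129k+1)\,2\eta_k\leq260\,|I|.
\end{equation}
Suppose that $\mu(C)>0$, that $\gamma\in I$, and that $k$ is large. If the rounds
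$j+1,\ldots,j+129k$ were all completed, Lemma~\ref{lem-rounds} would give
$\gamma>(a+\frac{129}{128})2^{-k}$, which is false. So one of the rounds used in
$G(C,I)$ is not completed, and $\mu(G(C,I)\cap C)>0$ by (\ref{lastround}).

{\it Step 3.} Let $C_1,C_2,\ldots$ be an effective list of all the sets $C$ of Step 2,
each with its enumeration, and put
\[
G_n:=\bigcup_{e\geq1}\ \bigcup_{m\geq n+e}\ \bigcup_{I\in O_m}G(C_e,I).
\]
By (\ref{sizeG}), $\mu(G_n)\leq520\cdot2^{-n}$. The sets $G_n$ are uniformly r.e.~in
every oracle that computes $y$ and $\mu$, because such an oracle computes $D$. Hence
$\cap_nG_n$ is disjoint from $\M^{\mu,y}$.

The real $\gamma$ belonging to $C_e$ is finite and lower semicomputable relative to $y$.
So for every $m$ it lies in an interval of $O_m$, whose length is at most $2^{-m}$.
Taking $m$ large, we get from Step 2
\begin{equation}\label{dense}
\mu(C_e)>0\ \Rightarrow\ \mu(C_e\cap G_n)>0\quad\text{for all }e,n.
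\end{equation}

{\it Step 4.} Starting from $\Omega$, we build a decreasing sequence of sets from the
list $(C_e)$, all of positive measure. At stage $n$, use (\ref{dense}) to intersect the
current set with a cylinder contained in $G_n$, keeping the measure positive. Then
remove a component of the $n$th test for $\mu$ relative to $y$, small enough to keep the
measure positive. (There are countably many such tests, and the construction need not be
effective.) By compactness these sets have a common point. It lies in $\Hc^{\mu,y}$ and
in $\cap_nG_n$, so (b) fails.
\qed

Condition (c) is strictly weaker than computability from $y$. Let $A$ be a noncomputable
r.e.~set that is low for randomness \cite{KT}. Let $x$ be uniformly distributed, and let
$y$ list the bits of $x$ at the positions in $A$, in the order of enumeration. For
random $y$, the probability $\mu$ is atomless, is computable from $y\oplus A$, and
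computes $A$. By the classical van Lambalgen theorem, a sequence random relative to $y$
is random relative to $y\oplus A$, so (c) holds. But almost no $y$ computes $A$.

The assumption on atoms cannot be omitted. There are computable probabilities on
$\mathbb{N}\times\Omega$ whose conditional probabilities compute the halting problem
\cite{AFR,B}, so that (c) fails for almost every $y$. Identify $n$ with $1^n0^\infty$.
Then $\R^P_y$ contains only points of this form, and by Lemma~\ref{lem-cover} it misses
every $\mu$-null cylinder. So all three sets in (\ref{chain}) equal the set of atoms of
$\mu$.

\subsection{Martingale and a sufficient condition for blind randomness}
We now weaken (c) by a factor smaller than two. Here the parameter must be random
relative to the additional oracle.

\begin{theorem}\label{th-blind}
Let $P$ be a computable probability on $\Omega^2$, let $y$ be ML-random w.r.t.~$P_Y$
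relative to $A$, and suppose that $y\oplus A$ computes $\mu=P(\cdot\vert y)$. If
$K^y\leq cK^{y\oplus A}+O(1)$ for some $c<2$, then $\Hc^{\mu,y}=\R^P_y$.
\end{theorem}

The idea is to cut a blind test into batches of measure about $2^{-k}$. A martingale
argument shows that, given a suitable description of about $k$ bits relative to
$y\oplus A$, the part of the last batch that fails the test can be covered at price
about $4^{-k}$.

\medskip\noindent
Proof)
Let $(U_n)_{n\geq1}$ be a test for $\mu$ relative to $y$, and let $x\in\cap_nU_n$. By
(\ref{chain}) it suffices to show $x\notin\R^P_y$. Write $U_{n,t}$ for the clopen set
obtained by running the enumeration of $U_n$ for $t$ steps with oracle $z^t$.

{\it Step 1: batches.} Split each $U_n$ into disjoint cylinders and list all of them,
computably in $y$, as $I_1,I_2,\ldots$. Infinitely many contain $x$. With $y\oplus A$
compute rationals $r_i$ with $\mu(I_i)<r_i<\mu(I_i)+2^{-i}$. Put
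$\alpha_i:=r_1+\cdots+r_i$ and $\alpha:=\lim_i\alpha_i\leq2$. For $k,j\geq1$ with
$j2^{-k}<\alpha$, the $j$th {\it $k$-batch} is the clopen set
\[
\bigcup\{I_i\mid (j-2)2^{-k}\leq\alpha_{i-1}<j2^{-k},\ r_i\leq2^{1-k}\}.
\]
Its measure is less than $2^{2-k}$. There are fewer than $2^{k+1}$ $k$-batches, and
$y\oplus A$ enumerates them in the order of $j$, uniformly in $k$.

Suppose that $2^{-k}<\alpha-\alpha_{i-1}\leq2^{1-k}$. Then $r_i\leq2^{1-k}$, and the
largest $j$ with $j2^{-k}<\alpha$ satisfies $(j-2)2^{-k}<\alpha_{i-1}<j2^{-k}$. So $I_i$
is contained in the last $k$-batch. Hence $x$ is in the last $k$-batch for infinitely
many $k$.

{\it Step 2: a martingale.} For each $k$ we define a procedure with oracle $A$. It runs
the algorithms for the batches and for $\mu$ with $z$ in place of $y$, and works in
phases $i=1,2,\ldots$. In phase $i$, put $\epsilon_i:=2^{-k-i}$ and $N:=2k+i+2$.
\begin{enumerate}
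\item Let $B$ be the latest $k$-batch found so far (wait for one if necessary). Compute
a rational $q$ which at $z=y$ satisfies $|q-\mu(B)|<\epsilon_i/4$. Wait for a time $a$
at which $|\mu_a(B)-q|<\epsilon_i/4$ and $\mu_a(B)<2^{2-k}$ are verified. The
{\it record} of the phase is $(k,B,N,a)$.
\item For $t\geq a$ put
\[
d(t):=\mu_a(B\cap U_{N,a})
+\sum_{a<u\leq t}\mu_u\bigl(B\cap(U_{N,u}\smallsetminus U_{N,u-1})\bigr).
\]
Wait for a time $b\geq a$ at which a later $k$-batch has been found or $d(b)>4^{-k}$ is
verified.
\item Wait for a time $e>b$ at which
$\mu_e(B\smallsetminus U_{N,b})>\mu_a(B)-\epsilon_i$ is verified. Then start the next
phase.
\end{enumerate}
A time that never comes is $\infty$. The {\it gain} of the phase at time $t$ is $0$ for
$t<a$, and
\[
\mu_{t\wedge e}(B\smallsetminus U_{N,t\wedge b})+d(t\wedge b)-\mu_a(B)
\quad\text{for }t\geq a .
\]
(We buy $B$, sell its pieces as they enter $U_N$, and finally sell the rest.) The gain
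is $0$ at time $a$. Each later increment has the form $\mu_t(H)-\mu_{t-1}(H)$, where $H$
is a clopen set determined by $z^{t-1}$. So the sum of the gains of all phases is a
martingale of mean $0$.

For every $z$, a finished phase has gain at least $d(b)-\epsilon_i$, and the unfinished
phase has gain at least $d(t\wedge b)-2^{2-k}$ once $t\geq a$. Let $D_k$ be the sum of
$d(b)$ over all phases with $a<\infty$, where $d(\infty):=\lim_td(t)$. Taking
expectations and letting $t\to\infty$, we obtain
\[
E D_k\leq2^{2-k}+\sum_i\epsilon_i=5\cdot2^{-k}.
\]
The function $\sum_kk^{-2}2^kD_k$ is therefore integrable. It is lower semicomputable
relative to $A$, so at $y$ we have $D_k=O(k^22^{-k})$.

{\it Step 3: the last phase.} Let $z=y$, and let $k$ be large enough that a $k$-batch
exists. The wait in item 1 always ends, and it gives $\mu_a(B)<\mu(B)+\epsilon_i/2$. The
wait in item 3 always ends, because
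$\mu(B\smallsetminus U_{N,b})\geq\mu(B)-\epsilon_i/4$. Fewer than $2^{k+1}$ phases end
because of a later batch, and at most $4^kD_k$ end because $d(b)>4^{-k}$. So there are
$O(k^22^k)$ phases, and the last one waits forever in item 2. In this phase $B$ is the
last $k$-batch and $d(\infty)\leq4^{-k}$.

The record of the last phase is computable from $y\oplus A$, given $k$ and the number of
the phase. Thus $K^{y\oplus A}(k,B,N,a)\leq k+O(\log k)$. Fix a rational $c'\in(c,2)$.
For large $k$ the last record satisfies
\begin{equation}\label{short}
K^y(k,B,N,a)\leq c'k .
\end{equation}

{\it Step 4: covering.} The following procedure does not use $A$. For each quadruple for
which it discovers $K^z(k,B,N,a)\leq c'k$, it chooses a later time $u\geq\max(a,2k+2)$.
It outputs $U_{N,u}$ at the first time $t\geq u$ at which $\mu_t(U_{N,u})<4^{-k}$ is
verified. It also outputs $B\cap(U_{N,t}\smallsetminus U_{N,t-1})$ at each time $t>u$,
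as long as the sum of the prices of these latter outputs, including the present one, is
verified to be less than $2\cdot4^{-k}$. The total price is at most
$\sum_k2^{c'k}\cdot3\cdot4^{-k}<\infty$.

By (\ref{short}), at $y$ the last record is discovered for every large $k$. For this
record $\mu(U_N)<4^{-k}$ and $d(\infty)\leq4^{-k}$, so all the outputs are made, and they
cover $B\cap U_N$. By Step 1, $x$ lies in infinitely many outputs.
Lemma~\ref{lem-cover} gives $x\notin\R^P_y$.
\qed

For almost every parameter, the assumption on complexities follows from an assumption on
$A$ alone.

\begin{lemma}\label{lem-rel}
Let $c<c'$ be positive rationals and $K\leq cK^A+O(1)$. Then
$K^y\leq c'K^{y\oplus A}+O(1)$ for $P_Y$-almost every $y$.
\end{lemma}
Proof)
Let $\nu$ be the product of the counting measure on $S$ and $P_Y$. The set
$\{(s,z)\mid K^{z\oplus A}(s)\leq k\}$ has $\nu$-measure at most $2^k$. With $A$,
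enumerate it as a disjoint union of rectangles $\{s\}\times\Delta(u)$. Give the $i$th
rectangle a rational weight that exceeds its measure by at most $2^{-i}$. Cut the list
into consecutive groups, closing a group as soon as its weight exceeds $k^{-2}$.

There are at most $k^2(2^k+1)$ closed groups, each of measure less than $3$. So every
closed group $F$ satisfies $K^A(k,F)\leq k+O(\log k)$, and hence $K(k,F)\leq n_k$ for a
computable sequence of integers $n_k=ck+O(\log k)$. The rectangles in no closed group
have total measure at most $k^{-2}$. By the Borel--Cantelli lemma, almost every $y$ is
in their projection for only finitely many $k$.

Let $T_k^z$ be the set of $s$ such that $(s,z)$ lies in some finite union $F$ of
rectangles with $\nu(F)<3$ and $K(k,F)\leq n_k$. It is r.e.~in $z$ uniformly in $k$, and
$E|T^z_k|\leq3\cdot2^{n_k}$. Thus for almost every $y$ and all large $k$, the set
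$T_k^y$ has at most $k^22^{n_k}$ elements and contains every $s$ with
$K^{y\oplus A}(s)\leq k$. Such an $s$ has $K^y(s)\leq ck+O(\log k)$, which proves the
lemma.
\qed

\begin{col}\label{col-half}
Let $P$ be a computable probability on $\Omega^2$ and let $\delta(A)>1/2$. For
$P_Y$-almost every $y$, if $y\oplus A$ computes $P(\cdot\vert y)$, then
$\Hc^{P(\cdot\vert y),y}=\R^P_y$.
\end{col}
Proof)
We have $K\leq cK^A+O(1)$ for a rational $c<2$, and almost every $y$ is random relative
to $A$. Apply Lemma~\ref{lem-rel} with $c'<2$, and then Theorem~\ref{th-blind}.
\qed

\subsection{Example}
Finally we show that the constant $1/2$ is optimal.

\begin{theorem}\label{th-example}
There are a computable probability $P$ on $\Omega^2$ and an r.e.~set $A$ with
$\delta(A)=1/2$ such that for $P_Y$-almost every $y$,\\
(a) $y\oplus A$ computes $P(\cdot\vert y)$, and
(b) $\Hc^{P(\cdot\vert y),y}\ne\R^P_y$.
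\end{theorem}

As in \cite{AFR}, the parameter reveals information about $x$ at unpredictable times.
As in \cite{B}, the construction is driven by a lower semicomputable random real. The
conditional probability in \cite{B} computes that real; ours must carry much less
information. The set $A$ is built by the cost function method, which goes back to
\cite{KT}.

\medskip\noindent
Proof)
Put $w_0:=1$, and for $n\geq1$ put
\[
w_n:=2^{-(n+1)!},\qquad p_n:=w_n/w_{n-1},\qquad\theta_n:=2^nw_nw_{n-1}^{-3}.
\]
Then $w_{n+1}\leq w_n^2$ and $\theta_n=w_n^{1-o(1)}$. Fix a lower semicomputable
ML-random real $\omega\in(0,1)$. There is a computable, nondecreasing, unbounded sequence
of positive integers $h_j$ with
\[
\omega_j:=\sum_{1\leq i<j}w_{h_i}\longrightarrow\omega .
\]
Indeed, round the $n$th term of an increasing approximation of $\omega$ down to a
multiple of $w_n$, and write the $n$th increment as a sum of terms $w_n$. We call
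$w_{h_j}$ the {\it length} of step $j$.

\medskip
{\it 1. The set $A$.}
Level $n\geq1$ {\it ticks} at step $j$ if $n<h_j$ and $(\omega_j,\omega_{j+1}]$ contains
a multiple of $w_n^2$. This happens at most $w_n^{-2}$ times. Each level $n$ has a
{\it marker}, initially $\langle0,n\rangle$. We use a pairing function with
$\langle j,n\rangle\geq j$.

At the end of step $j$ we look at the computations of the universal prefix machine, with
the part of $A$ enumerated so far as oracle, that halt within $j$ steps and query only
numbers below $j$. If some level ticks, let $n$ be the least such level. Call a program
{\it exposed} if its computation is among these and queries the marker of a level
$\geq n$. If the sum of $2^{-|\pi|}$ over the exposed programs $\pi$ is at most
$\theta_n$, enumerate the markers of all levels $\geq n$ into $A$. Otherwise we say that
level $n$ is {\it dropped} at step $j$. In both cases each level $m\geq n$ gets the new
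marker $\langle j,m\rangle$. The set $A$ is r.e., and the schedule of drops is
computable.

Let $c>2$ be rational. When a computation on a program $\pi$ first appears, add the
weight $2^{-c|\pi|}$ to its output. The computations that are never destroyed have total
weight at most $1$. Those destroyed by one enumeration for level $n$ are exposed, so
they have total weight at most $\theta_n^c$. The whole weight is at most
$1+\sum_n\theta_n^cw_n^{-2}<\infty$. By the coding theorem, $K\leq cK^A+O(1)$. Hence
$\delta(A)\geq1/2$.

Let $N_n$ be the number of drops of level $n$, and put $N_n^*:=1+N_1+\cdots+N_n$.
Consider a period in which no level below $n$ ticks. A computation exposed at a drop of
level $n$ is neither destroyed nor exposed again during the period, because the new
markers are too large. By Kraft's inequality the period contains at most $1/\theta_n$
drops of level $n$. There are at most $2w_{n-1}^{-2}$ maximal such periods. So
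$N_n\leq2^{1-n}/p_n$. This bound at least doubles from $n$ to $n+1$, and $w_n\leq p_n$.
Therefore
\begin{equation}\label{drops}
\sum_nN_np_n<\infty,\qquad N_n^*w_n=O(2^{-n}).
\end{equation}

\medskip
{\it 2. The probability $P$.}
Let $x$ be uniformly distributed. Cut it into consecutive {\it blocks} $(r,n)$, for
$r\geq1$ and $1\leq n\leq h_r$, where block $(r,n)$ has $\log_2(1/p_n)$ bits. A block is
{\it zero} if all its bits are $0$. Step $j=1,2,\ldots$ proceeds as follows.
\begin{itemize}
\item Each level $n\leq h_j$ that has no {\it current} block receives the block $(j,n)$.
\item The current blocks of the levels $h_j,h_j-1,\ldots,1$ are {\it inspected} in this
order, until a nonzero one has been inspected. Let $y_j$ be its level, and let $y_j:=0$
if all are zero.
\item The inspected blocks are {\it released}, that is, they cease to be current. If
level $n$ is dropped at step $j$, the current blocks of all levels $\geq n$ are released
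too.
\end{itemize}
Whenever a level is released, so are all higher levels. Let $y=F(x)$ code the sequence
$y_1,y_2,\ldots$, with $h_j$ bits for $y_j$. The map $F$ is total and computable, so the
distribution $P$ of $(x,F(x))$ is computable.

The values $y_1,\ldots,y_{j-1}$ determine which blocks are current at step $j$. Given
these values the blocks are independent. Those already inspected are uniform subject to
being zero or nonzero as observed, and the others are uniform. Therefore
$\mu=P(\cdot\vert y)$ is the product measure with these constraints on all blocks that
are ever inspected. Also, given $y_1,\ldots,y_{j-1}$, for $n\leq h_j$,
\begin{equation}\label{inspect}
\Pr(\text{step $j$ inspects level }n)=w_{h_j}/w_n,\qquad\Pr(y_j=0)=w_{h_j}.
\end{equation}
Both are summable in $j$. So almost surely $y_j\ne0$ for all large $j$, and each level
has a {\it final} current block, which is never released. Let $x^*$ be $x$ with all
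final blocks replaced by zeros. These blocks are never inspected, so $F(x^*)=F(x)=y$. We
show that almost surely (a) holds and $x^*\in\R^P_y\smallsetminus\Hc^{\mu,y}$.

\medskip
{\it 3. Proof of (a).}
It suffices to decide, with $y\oplus A$, which blocks are ever inspected. The {\it life}
of a marker of level $n$ is the set of steps $j$ with $h_j>n$ during which it is in
force. Level $n$ can tick only at the last of these steps, so their total length is at
most $w_n^2+w_{n+1}\leq2w_n^2$. A marker of level $n$ stays out of $A$ exactly when it is
the last marker of that level or is replaced at a drop of a level $\leq n$. There are at
most $N^*_n$ such markers.

Given a block $(r,n)$, find the first step $j\geq r$ with $h_j>n$ at which the marker of
level $n$ is not in $A$. Answer that the block is inspected if and only if it is
inspected before step $j$. Since a drop of a level $\leq n$ releases level $n$, the
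answer can be wrong only if the block is inspected during the life of this marker. By
(\ref{inspect}) and (\ref{drops}), the expected number of wrong answers is at most
$\sum_nN_n^*\cdot2w_n^2/w_n<\infty$. So almost surely a finite table corrects the
algorithm.

\medskip
{\it 4. The sequence $x^*$ is not blind random.}
For $n\leq h_j$, let $B_{n,j}$ be the set of sequences that are zero on the $n$ blocks
which, according to $y$, are current at the levels $1,\ldots,n$ at step $j$. The sets
$U_n:=\cup_jB_{n,j}$ are uniformly r.e.~in $y$, and they all contain $x^*$.

Let $n$ be so large that $y_i\ne0$ whenever $h_i\geq n$. Suppose that one of the $n$
blocks of $B_{n,j}$ is ever inspected. At that step its blocks of lower level are still
current, so the inspection stops at one of the $n$ blocks and finds it nonzero. Then
$\mu(B_{n,j})=0$. In the remaining case $\mu(B_{n,j})=w_n$, and the $n$ blocks stay
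current forever or until a level $\leq n$ is dropped. There are at most $N_n^*$ distinct
sets of this second kind. By (\ref{drops}), $\mu(U_n)=O(2^{-n})$. Hence
$x^*\notin\Hc^{\mu,y}$.

\medskip
{\it 5. The sequence $x^*$ is ML-random for the uniform measure.}
Let $n(j)$ be the number of blocks that are current at step $j$ and final. They occupy
the levels $1,\ldots,n(j)$. We have $n(j)<h_j$, and $n(j)\to\infty$ almost surely. We
need two observations.

First, almost surely,
\begin{equation}\label{nonzero}
\text{for all large $j$, the current block of level $n(j)+1$ at step $j$ is nonzero.}
\end{equation}
To see this, let $m=n(j)+1\geq2$. The block is not final, so it is released at some step
at which level $m-1$ is not released. If it is zero, this must be a step at which level
$m$ itself is dropped. At each of these $N_m$ fixed steps, the current block of level
$m$ is zero with probability $p_m$. Now (\ref{nonzero}) follows from (\ref{drops}) and
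the Borel--Cantelli lemma.

Second, let $\G_j$ be the algebra generated by the blocks $(r,m)$ with $r\leq j$, and
let $\varphi(u):=\min(1,8/u^2)$. Then for $1\leq n<h_j$,
\begin{equation}\label{tail}
\Pr(n(j)\geq n\mid\G_j)\leq\varphi\bigl((\omega-\omega_j)/w_n\bigr).
\end{equation}
For $m\leq h_j$, let $R_{j,m}$ be the total length of the steps from $j$ up to and
including the first one that releases level $m$, or of all steps from $j$ on if there is
none. We have $R_{j,h_j}=w_{h_j}$. Let $m<h_j$, and let $i$ be a step counted in
$R_{j,m}$ but not in $R_{j,m+1}$. At step $i$ the current blocks of the levels above $m$
have first index greater than $j$. So, given $\G_j$ and $y_1,\ldots,y_{i-1}$, step $i$
inspects level $m$ with probability $w_{h_i}/w_m$. At most one of these steps inspects
level $m$, and hence $E(R_{j,m}-R_{j,m+1}\mid\G_j)\leq w_m$. Summing over $m\geq n$ gives
$E(R_{j,n}\mid\G_j)\leq2w_n$, for every $j$ with $h_j\geq n$.

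Further, $R_{j,n}^2\leq2\sum_iw_{h_i}R_{i,n}$, where $i$ ranges over the steps counted in
$R_{j,n}$. Whether $i$ is counted is determined by $\G_i$. Conditioning each term on
$\G_i$, we get
\[
E(R_{j,n}^2\mid\G_j)\leq4w_nE(R_{j,n}\mid\G_j)\leq8w_n^2.
\]
If $n(j)\geq n$ then $R_{j,n}=\omega-\omega_j$, so (\ref{tail}) follows from Markov's
inequality.

Now let $f$ be a universal integral test for the uniform measure: $Ef\leq1$, and $f$ is
finite exactly at the ML-random sequences. Write $f=\sum_jf_j$, where the $f_j$ are
nonnegative, $\G_j$-measurable and uniformly computable. For $1\leq n<h_j$, let $E_{j,n}$
be the event that at step $j$ the current blocks of the levels $1,\ldots,n$ are zero and
that of level $n+1$ is nonzero. Put $a_{j,n}:=E(f_j;E_{j,n})$. These events are disjoint
for fixed $j$, so $\sum_{j,n}a_{j,n}\leq1$.

Let $x^{j,n}$ be $x$ with the current blocks of the levels $1,\ldots,n$ at step $j$
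replaced by zeros, and put $\xi_{j,n}:=(f_j1_{E_{j,n}})(x^{j,n})$. This variable is
$\G_j$-measurable. Given $y_1,\ldots,y_{j-1}$, the replaced blocks are independent of the
others and are all zero with probability $w_n$. Hence $E\xi_{j,n}=a_{j,n}/w_n$. By
(\ref{tail}),
\[
E\sum_{j,n}\xi_{j,n}1_{\{n(j)=n\}}\leq g(\omega),\quad\text{where}\quad
g(u):=\sum_{j,n}\frac{a_{j,n}}{w_n}\,\varphi\Bigl(\frac{u-\omega_j}{w_n}\Bigr).
\]
The function $g$ is lower semicomputable, and $\int g\,du\leq\int\varphi\,du<\infty$.
Since $\omega$ is ML-random, $g(\omega)<\infty$.

The sequences $x^*$ and $x^{j,n(j)}$ agree on all blocks $(r,m)$ with $r\leq j$. So by
(\ref{nonzero}), almost surely $f_j(x^*)=\xi_{j,n(j)}$ for all large $j$. Thus
$f(x^*)<\infty$ almost surely.

\medskip
Every test for $P$ pulls back under $x\mapsto(x,F(x))$ to a test for the uniform measure.
Hence $(x^*,y)\in\R^P$ almost surely, and with part 4 this proves (b). Finally, (a), (b)
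and Corollary~\ref{col-half} give $\delta(A)\leq1/2$, so $\delta(A)=1/2$.
\qed

Part 1 of this proof also shows that Corollary~\ref{col-half} applies to some r.e.~oracles
that are not $K$-trivial. If ticks are defined with $w_n^{3/2}$ in place of $w_n^2$, the
same estimates give $\delta(A)\geq2/3$. The markers of level $n$ outside $A$ then yield a
list, r.e.~in $A$, of at most $N_n^*$ intervals of length $2w_n^{3/2}$, one of which
contains $\omega$. By (\ref{drops}), $\omega$ is not random relative to this $A$.

\end{document}
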